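\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Uniform relaxation of monotone control systems]{Uniform relaxation of monotone control systems: the optimal dimension-free exponent is $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Relaxation, maximal monotone map, chattering, minimax control, lower bound.}

\begin{abstract}
We study systems $-x'\in A(x)+f(t,x)u$ with a fixed compact control set, where $A$ is a maximal monotone map on $\RR^N$, $0\in A(0)$ and $|x(0)|\leq1$. We ask how well one control with $n$ switches can imitate a relaxed control for all such $A$ at once. When $f$ is a constant matrix and the relaxed control has bounded variation, we achieve the error $O((\log n/n)^{1/4})$, independently of $A$ and $N$. Our main result is a lower bound for the control set $\{-1,1\}$ and the relaxed control $0$. For large $n$, every control with $n$ switches has error at least $c(\log n/(n\log\log n))^{1/4}$ for some $N$, $A$ and $x(0)$. So the powers of $n$ and of $\log n$ are both optimal. In the fixed dimension $2k+2\geq8$ we prove the lower bound $c_kn^{-1/4-1/(2k)}$.
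\end{abstract}

\maketitle

\section{Introduction}

This paper is about the control system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
-x'(t)\in A(x(t))+f(t,x(t))u(t)\ \mbox{for almost all}\ t\in T=[0,1],\\
x(0)=x_0,\quad u(t)\in U,
\end{array}\right\}
\end{equation}
with a cost $\int_0^1L(t,x,u)\,dt$. Here $A:\RR^N\to2^{\RR^N}$ is maximal monotone and $U$ is compact. Papageorgiou, R\u adulescu \& Repov\v s \cite{PRR} proved that convexification and Young measures both give admissible relaxations of this problem, even when $U$ depends on $(t,x)$. In particular, relaxed states are uniform limits of original states. Their only further hypothesis on $A$ is $0\in A(0)$, and their a priori bound does not depend on $A$. This suggests two questions:
\begin{itemize}
\item[(a)] Can the approximation be made uniform in $A$?
\item[(b)] If so, what accuracy can be reached with $n$ switches?
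\end{itemize}
Uniformity is what one needs when the control must be chosen before $A$ is known.

The approximation in \cite{PRR} rests on the weak norm $\|u\|_w=\max_t|\int_0^tu|$, which is not enough for (a). Consider the model system
\begin{equation}\label{model}
-x'(t)\in A(x(t))+u(t)e_1,\quad x(0)=x_0,\quad u(t)\in\{-1,1\},
\end{equation}
where $e_1$ is the first basis vector. Write $x^u$ for its state and $\bar x$ for the state of the relaxed control $0$. The control $u(t)={\rm sign}\sin\pi nt$ has $\|u\|_w=1/n$. But for $A(x)=i\pi nx$ on $\mathbb C=\RR^2$ and $x_0=0$, we have $\bar x=0$ and $|x^u(1)|\geq\int_0^1|\sin\pi nt|\,dt=2/\pi$.

Let $\mathcal U_n$ be the set of step functions $T\to\{-1,1\}$ with at most $n$ switches, and let
$$\mathcal E(n)=\inf_{u\in\mathcal U_n}\ \sup_{N,A,x_0}\|x^u-\bar x\|_\infty,$$
where $0\in A(0)$, $x_0\in\overline{D(A)}$ and $|x_0|\leq1$. We prove that for large $n$
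\begin{equation}\label{main}
c\left(\frac{\log n}{n\log\log n}\right)^{1/4}\leq\mathcal E(n)\leq C\left(\frac{\log n}{n}\right)^{1/4}.
\end{equation}
The lower bound is our main result (Theorem \ref{thlog}). It shows that the exponent $1/4$ is optimal and that the rate $O(n^{-1/4})$ cannot be reached. The dimension in this result may grow with $n$. In dimension $2k+2\geq8$ we obtain the lower bound $c_kn^{-1/4-1/(2k)}$ (Theorem \ref{thfixed}).

The upper bound uses controls whose switching frequency is swept linearly. It holds for every compact $U$, constant $f$ and relaxed control of bounded variation (Theorem \ref{thupper}). For fixed $N$ and $U$, controls of the same kind answer (a), without a rate, for all Young measures and all $f$ and $L$ allowed in \cite{PRR} (Theorem \ref{thyoung}).

First order estimates for the approximation of relaxed controls are due to Sager, Bock \& Diehl \cite{SBD} for ordinary differential equations and to Hante \& Sager \cite{HS} for semilinear evolution equations. For discretizations of one-sided Lipschitz inclusions, see the estimates of order $1/2$ of Donchev \cite{D} and the relaxation theorem of Baier \& Farkhi \cite{BF}. The constants in such estimates depend on bounds for the dynamics, which $0\in A(0)$ does not provide. Relaxation and minimax control of uncertain systems are studied by Ahmed \& Xiang \cite{AX}, Papageorgiou \cite{P} and Scagliotti \cite{S}. We know of no earlier rate that is uniform over all maximal monotone maps.

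Several of our tools are borrowed. The upper bound combines van der Corput's differencing \cite{KN} with a property of inner products along orbits that goes back to the nonlinear ergodic theory of Baillon \cite{Ba} and Brezis \& Browder \cite{BB}. In the lower bounds we prescribe trajectories through their inner products and then extend a monotone set, as in the performance estimation method of Ryu, Taylor, Bergeling \& Giselsson \cite{RTBG}. The logarithm is obtained from the discrete Hilbert transform and the queueing recursion of Lindley \cite{Li}.

\section{Background and hypotheses}

A subset of $\RR^N\times\RR^N$ is monotone if $\ip{a-b}{x-y}\geq0$ for any two of its elements $(x,a)$ and $(y,b)$. By Zorn's lemma, it lies in the graph of a maximal monotone map. Let $A$ be maximal monotone, $x_0\in\overline{D(A)}$ and $g\in L^1(T,\RR^N)$. By the B\'enilan--Brezis theorem \cite[Proposition 3.8]{Br}, the problem $-x'\in A(x)+g$, $x(0)=x_0$ has a unique absolutely continuous solution. If $y$ is a solution with forcing term $\tilde g$ and any initial value, then monotonicity gives
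\begin{align}
\tfrac12\tfrac{d}{dt}|x-y|^2&\leq-\ip{g-\tilde g}{x-y}\quad\mbox{almost everywhere},\label{energy}\\
|x(t)-y(t)|&\leq|x(s)-y(s)|+\int_s^t|g-\tilde g|\quad\mbox{for}\ s\leq t.\label{contr}
\end{align}

For a continuous curve $z$ from $T$ into a real Hilbert space, we set
$$V(z)=\sup_{0\leq h<1}{\rm Var}_{[0,1-h]}\ip{z(\cdot)}{z(\cdot+h)}.$$
If $z$ is smooth (that is, $C^\infty$), we also set
$$R_z(s,t)=(\partial_s+\partial_t)\ip{z(s)}{z(t)},\qquad D_z(s,t)=-\ip{z'(s)-z'(t)}{z(s)-z(t)}.$$
Both $R_z$ and $D_z$ are additive over orthogonal components of $z$. Moreover $R_z(t,t)=(|z|^2)'(t)$ and
\begin{equation}\label{DR}
D_z(s,t)=R_z(s,t)-\tfrac12R_z(s,s)-\tfrac12R_z(t,t).
\end{equation}

Our hypotheses are those of \cite{PRR}, except that $U$ is constant and that $U$ and $x_0$ are normalized.

\smallskip
$H(A)$: $A$ is maximal monotone on $\RR^N$ and $0\in A(0)$.

\smallskip
$H_0$: $x_0\in\overline{D(A)}$ and $|x_0|\leq1$.

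\smallskip
$H(U)$: $U$ is a nonempty compact subset of the closed unit ball of $\RR^m$.

\smallskip
$H(f)$: $f:T\times\RR^N\to\mathcal L(\RR^m,\RR^N)$ is measurable in $t$, it is $l_r(t)$-Lipschitz on $\{|x|\leq r\}$ for every $r$, and $\|f(t,x)\|\leq a(t)(1+|x|)$, with $l_r,a\in L^1(T)$.

\smallskip
$H(L)$: $L:T\times\RR^N\times\RR^m\to\RR$ is measurable in $t$, and on each bounded set of pairs $(x,u)$ its absolute value and its Lipschitz constant are bounded by an integrable function of $t$.

\smallskip
We denote by $\mathcal A_N$ the set of pairs $(A,x_0)$ satisfying $H(A)$ and $H_0$. Every measurable $u:T\to{\rm conv}\,U$ generates a state $x^u$ (apply \cite[Proposition 3.1]{PRR} with the control set $\{u(t)\}$). It is unique by \eqref{energy} and Gronwall's inequality. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

\section{Uniform relaxation}

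States can oscillate arbitrarily fast as $A$ varies. The following estimate takes the place of equicontinuity.

\begin{prop}\label{gram}
Assume $H(A)$. Let $x,y$ solve $-x'\in A(x)+g$ and $-y'\in A(y)+\tilde g$, with $|x(0)|,|y(0)|\leq1$ and $\|g\|_1,\|\tilde g\|_1\leq M$. Then $V(x)$, $V(y)$ and $V(y-x)$ are at most $72(1+M)^2$.
\end{prop}

\begin{proof}
Let $r=1+M$. Comparison with the zero solution in \eqref{contr} shows that $|x|$ and $|y|$ are bounded by $r$ and have positive variation at most $M$. So their total variation is at most $3r$. Since $A$ does not depend on time, \eqref{contr} also applies to $x$ and $y(\cdot+h)$. Thus $|x-y(\cdot+h)|$ is bounded by $2r$ and has total variation at most $6r$. By polarization, $\ip{x(\cdot)}{y(\cdot+h)}$ has variation at most $18r^2$. The same argument applies to the pairs $(x,x)$, $(y,y)$ and $(y,x)$.
\end{proof}

Let $p,q\geq1$ be integers and let $\omega_0,\dots,\omega_{p-1}$ be $1$-periodic step functions. The ``$(p,q)$-chirp with profiles $\omega_j$'' is the function
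$$w(t)=\omega_j\big(q(pt-j)^2\big)\quad\mbox{for}\ t\in I_j=[j/p,(j+1)/p).$$

\begin{prop}\label{chirp}
Let $w$ be a $(p,q)$-chirp whose profiles take values in $\RR^d$, have mean zero and have variation at most $M$ on $\RR/\ZZ$. Then for every continuous $z:T\to\RR^d$ and every $t\in T$,
$$\left|\int_0^t\ip{w}{z}\,ds\right|\leq CM\left(\big(p\|z\|_\infty^2+V(z)\big)\frac{\log2q}{pq}\right)^{1/2}.$$
\end{prop}

\begin{proof}
Let $\rho=\|z\|_\infty$ and let $\tau_j$ be the length of $I_j\cap[0,t]$. For an integer $k\neq0$ put
$$\beta=2\pi kqp^2,\qquad\Theta_{jk}=\int_0^{\tau_j}e^{i\beta s^2}z(j/p+s)\,ds.$$
The Fourier series of $\omega_j$ converges boundedly to $\omega_j$ away from the jumps, and its $k$-th coefficient has norm at most $M/|k|$. So the integral to be estimated is at most $\sum_{k\neq0}M|k|^{-1}\sum_j|\Theta_{jk}|$.

Let $G_{jh}(s)=\ip{z(j/p+s)}{z(j/p+s+h)}$. Expanding the square gives
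$$|\Theta_{jk}|^2\leq2\int_0^{\tau_j}\left|\int_0^{\tau_j-h}e^{2i\beta hs}G_{jh}(s)\,ds\right|dh.$$
By the trivial bound and by integration by parts, the inner integral has modulus at most
$$\big(\rho^2+{\rm Var}_{[0,\tau_j-h]}G_{jh}\big)\min\{1/p,\,1/(|\beta|h)\}.$$
For fixed $h$, the sum of these variations over $j$ is at most $V(z)$. Integration over $0<h<1/p$ yields
$$\sum_j|\Theta_{jk}|^2\leq2\big(p\rho^2+V(z)\big)\frac{1+\log(2\pi|k|q)}{2\pi|k|qp^2}.$$
We conclude by applying the Cauchy--Schwarz inequality in $j$ and summing over $k$.
\end{proof}

\begin{theorem}\label{thupper}
Assume $H(U)$, let $\bar u:T\to{\rm conv}\,U$ have bounded variation and let $n\geq2$. Then there is a step function $u:T\to U$ with at most $n$ switches such that
$$\|x^u-x^{\bar u}\|_\infty\leq C_m\left(\frac{\log n}{n}\right)^{1/4}+\frac{{\rm Var}\,\bar u}{n^{1/4}}$$
for all $N$, all $(A,x_0)\in\mathcal A_N$ and all constant matrices $f$ with $\|f\|\leq1$.
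\end{theorem}

\begin{proof}
Let $p=\lceil n^{1/4}\rceil$ and $q=\lfloor n/((m+1)p)\rfloor$. By \eqref{contr} the error never exceeds $2$, so we may assume that $n$ is large enough to have $q\geq1$. Let $\bar u_p$ be equal on each $I_j$ to the mean of $\bar u$ over $I_j$. Then \eqref{contr} gives $\|x^{\bar u_p}-x^{\bar u}\|_\infty\leq p^{-1}{\rm Var}\,\bar u$.

By Carath\'eodory's theorem, the value of $\bar u_p$ on $I_j$ is the mean of a $U$-valued profile $\omega_j$ with at most $m+1$ pieces on $[0,1)$. The corresponding $(p,q)$-chirp $u$ has at most $(m+1)pq\leq n$ pieces. Put $z=x^u-x^{\bar u_p}$, $\rho=\|z\|_\infty$ and $\varepsilon=(\log n/n)^{1/2}$. We use \eqref{energy}, Proposition \ref{gram}, and Proposition \ref{chirp} with $w=f(u-\bar u_p)$. They give
$$\rho^2\leq C_m\varepsilon(\sqrt p\,\rho+1).$$
Since $p\varepsilon\leq C$, it follows that $\rho\leq C_m\sqrt\varepsilon$.
\end{proof}

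\begin{theorem}\label{thyoung}
Fix $N$ and assume $H(U)$, $H(f)$, $H(L)$. Let $(\lambda_t)_{t\in T}$ be a measurable family of probability measures on $U$, with barycenters $\bar u(t)$. Then there are step functions $u_p:T\to U$ such that, uniformly in $(A,x_0)\in\mathcal A_N$, we have $\|x^{u_p}-x^{\bar u}\|_\infty\to0$ and
$$\int_0^1L(t,x^{u_p},u_p)\,dt\to\int_0^1\int_UL(t,x^{\bar u},v)\,\lambda_t(dv)\,dt.$$
\end{theorem}

\begin{proof}
By \eqref{contr} and Gronwall's inequality, all states stay in one closed ball $B_r$ and their forcing terms are bounded in $L^1$, uniformly on $\mathcal A_N$.

Choose a $1/p$-net of $U$, with $k_p$ points. On each $I_j$, average $\lambda_t$ and move its mass to nearest points of the net. The resulting family $\lambda^p_t$ satisfies
\begin{equation}\label{lam}
\int_0^1\left|\int_U\phi\,d(\lambda^p_t-\lambda_t)\right|dt\to0\quad\mbox{for all}\ \phi\in C(U).
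\end{equation}
Choose $q_p$ with $k_p^2\log(2q_p)/q_p\to0$. Let $u_p$ be a $(p,q_p)$-chirp whose $j$-th profile has at most $k_p$ pieces on $[0,1)$ and has distribution $\lambda^p_t$, $t\in I_j$. Write $x=x^{\bar u}$ and $y=x^{u_p}$.

\begin{claim}\label{cl0}
For every $G\in L^1(T,C(B_r\times B_r\times U))$,
$$\int_0^t\Big(G(s,x,y,u_p)-\int_UG(s,x,y,v)\,\lambda_s(dv)\Big)ds\to0$$
uniformly in $t$ and in $(A,x_0)$.
\end{claim}

By linearity and density, we may take $G=1_{[0,\tau]}(s)P(x,y)\phi(v)$, where $P$ is a monomial of some degree $k$. By \eqref{lam}, we may replace $\lambda$ by $\lambda^p$. Now $P(x,y)$ is a coordinate of the tensor power $z=(x,y)^{\otimes k}$, and
$$\ip{z(s)}{z(t)}=\big(\ip{x(s)}{x(t)}+\ip{y(s)}{y(t)}\big)^k.$$
Hence $\|z\|_\infty$ and $V(z)$ are uniformly bounded, by Proposition \ref{gram}. The function $\phi(u_p)-\int\phi\,d\lambda^p$ is a chirp whose profiles have mean zero and variation at most $2k_p\|\phi\|_\infty$. So the claim follows from Proposition \ref{chirp} and the choice of $q_p$.

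\smallskip
From \eqref{energy} we get
$$\tfrac12|y(t)-x(t)|^2\leq\int_0^tl_r|y-x|^2ds-\int_0^t\ip{f(s,x)(u_p-\bar u)}{y-x}\,ds.$$
The last integral tends to zero uniformly by Claim \ref{cl0}, and Gronwall's inequality gives the convergence of the states. For the costs, use $H(L)$ to replace $y$ by $x$, and then apply Claim \ref{cl0} with $G=L(s,x,v)$.
\end{proof}

\section{First lower bound}

From now on we deal with \eqref{model}, in which we also allow controls with values in $[-1,1]$. We say that $(A,x_0)\in\mathcal A_N$ ``detects $u$ at level $\varepsilon$'' if the second coordinates of the states satisfy
$$\bar x_2=0\ \mbox{on}\ T\qquad\mbox{and}\qquad x^u_2\geq\varepsilon\ \mbox{on}\ [3/4,1].$$

The idea is to give both states a common fast component $\xi$, which serves as a clock. Its dissipation allows $A$ to act differently at different times. The first coordinate can then follow $u$ with amplitude close to $n^{-1/2}$. The work done by the control has the same size, and it is stored in the square of the second coordinate.

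\begin{prop}\label{realize}
Let $u:T\to[-1,1]$ be measurable. Let $z:T\to\RR^{N_1}$ and $\xi:T\to\RR^{N_2}$ be smooth, with $|\xi(0)|\leq1$. Suppose that for all $s,t\in T$:
\begin{itemize}
\item[(i)] $\ip{\xi'(t)}{\xi(t)}\leq0$ and $D_\xi(s,t)\geq0$;
\item[(ii)] $\ip{z'(t)}{z(t)}=-u(t)z_1(t)$;
\item[(iii)] $D_\xi(s,t)+D_z(s,t)\geq(u(s)-u(t))(z_1(s)-z_1(t))$.
\end{itemize}
Then there is $(A,x_0)\in\mathcal A_{N_1+N_2}$ with $\bar x=(0,\xi)$ and $\|x^u-(z,\xi)\|_\infty\leq|z(0)|$.
\end{prop}

\begin{proof}
Let $x=(0,\xi)$ and $y=(z,\xi)$. Consider the origin together with the points
$$\big(x(t),-x'(t)\big)\quad\mbox{and}\quad\big(y(t),-y'(t)-u(t)e_1\big),\qquad t\in T.$$
The monotonicity inequality holds for two points of the first kind by (i), and for two points of the second kind by (iii). For one point of each kind, the relevant inner product equals $D_\xi(s,t)$, by (ii). For the origin and a point of either kind, it equals $-\ip{\xi'(t)}{\xi(t)}$. So the set is monotone.

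Let $A$ be a maximal monotone extension and let $x_0=x(0)$. Then $x$ and $y$ solve the inclusion with the controls $0$ and $u$. Finally, apply \eqref{contr} to $x^u$ and $y$.
\end{proof}

\begin{theorem}\label{thfixed}
Let $k\geq3$ and let $n$ be sufficiently large in terms of $k$. Then every $u\in\mathcal U_n$ is detected at level $c_kn^{-1/4-1/(2k)}$ by some $(A,x_0)\in\mathcal A_{2k+2}$.
\end{theorem}

\begin{proof}
Write $h=|s-t|$ and $\theta=\min\{1,nh\}$. Let $q=n^{1/k}$ and
$$\xi(t)=k^{-1/2}e^{-t}\big(e^{iq^jt}\big)_{j=0}^{k-1}\in\mathbb C^k=\RR^{2k}.$$
Then $\xi'=-\xi+S\xi$ with $S$ skew-symmetric. So (i) holds and $D_\xi(s,t)=|\xi(s)-\xi(t)|^2$. If $j\leq k-1$ is the largest index with $q^jh\leq1$, then $q^jh\geq\theta/q$. Keeping only the $j$-th coordinate, we find
\begin{equation}\label{torus}
D_\xi(s,t)\geq c\,\theta^2/(kq^2).
\end{equation}

Fix a smooth $\psi:\RR\to[0,1]$ which vanishes on $(-\infty,1/32]$ and equals $1$ on $[1/16,\infty)$. On each maximal interval of constancy of $u$, with endpoints $a<b$, let $v(t)=u(t)\psi(n(t-a))\psi(n(b-t))$. Then $v$ and $|v|=uv$ are smooth, $|v'|\leq Cn$, $|v''|\leq Cn^2$ and $\int_0^t|v|\geq t-1/4$. For $1/n\leq\delta\leq1/2$, define
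$$z=(-\delta v,\sqrt\delta\,g),\qquad g(t)=\Big(2+2\int_0^t|v|-\delta v(t)^2\Big)^{1/2}\in[1,2].$$
We have $|z(t)|^2=2\delta(1+\int_0^t|v|)$, which gives (ii).

Since $\delta n\geq1$, we have $|g'|\leq C\delta n$ and $|g''|\leq C\delta n^2$. Hence $|g(s)-g(t)|\leq C\theta$ and $|g'(s)-g'(t)|\leq C\delta n\theta$. Together with the bounds on $v$, this gives $|D_z|\leq C\delta^2n\theta^2$. The right-hand side of (iii) is nonpositive, because $u=\pm1$ and $uv\geq0$. By \eqref{torus}, condition (iii) holds for $\delta=c_kn^{-1/2-1/k}$ with $c_k$ small. Since $k\geq3$, this value lies in $[1/n,1/2]$ for large $n$.

Proposition \ref{realize} now gives $\bar x_2=0$ and, on $[3/4,1]$,
$$x^u_2\geq\sqrt\delta\,g-|z(0)|\geq\big(\sqrt{5/2}-\sqrt2\big)\sqrt\delta.$$
This is the required level.
\end{proof}

\section{Second lower bound}

To gain the logarithm, we let $z$ record the control on many time scales at once, and we adapt the clock to $u$. We first construct a clock which absorbs errors of the form $b(s)+b(t)$ at a cost depending only on $\int b$.

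\begin{prop}\label{clock}
Let $b:T\to(0,\infty)$ be smooth and let $M>0$. Then there is a smooth curve $\zeta$ in a Euclidean space such that $|\zeta(0)|^2=7\int_0^1b$, $\ip{\zeta'}{\zeta}=-3b$ and
$$D_\zeta(s,t)\geq\min\{b(s)+b(t),\,M|s-t|^2\}.$$
\end{prop}

\begin{proof}
Let $r(t)=(7\int_0^1b-6\int_0^tb)^{1/2}$. For a large integer $\Lambda$, put
$$\zeta(t)=r(t)\Lambda^{-1}\big(e^{i(j-k)t}\big)_{j,k=1}^\Lambda.$$
The first two assertions hold since $|\zeta|=r$. With $h=|s-t|$, we have $\ip{\zeta(s)}{\zeta(t)}=r(s)r(t)\gamma$, where
$$\gamma=\frac1{\Lambda^2}\sum_{j,k}\cos(j-k)h=\left(\frac{\sin(\Lambda h/2)}{\Lambda\sin(h/2)}\right)^2\leq\min\Big\{1,\frac{\pi^2}{\Lambda^2h^2}\Big\}.$$
Formula \eqref{DR} gives
$$D_\zeta=3(1-\gamma)(b(s)+b(t))+\gamma D_r,$$
and $|D_r|\leq M_1h^2$ with $M_1$ depending only on $b$. If $h\geq6/\Lambda$, then $\gamma\leq1/3$ and $D_\zeta\geq2(b(s)+b(t))-M_1\pi^2/\Lambda^2$. If $h\leq6/\Lambda$, then $1-\gamma\geq c\Lambda^2h^2$, because $1-\cos\alpha\geq c\alpha^2$ on $[-6,6]$. In that case $D_\zeta\geq(c\Lambda^2\min b-M_1)h^2$. Both bounds suffice when $\Lambda$ is large.
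\end{proof}

The next result reduces the lower bound to an inequality between inner products.

\begin{prop}\label{reduce}
Let $u:T\to[-1,1]$ be measurable, let $X,Z$ be smooth curves in separable Hilbert spaces, and let $d:T\to[0,\infty)$ be smooth. Put $\delta=\max_{t\leq1/2}|\int_0^tuZ|$. Suppose that $\delta>0$, $|Z|^2\leq\delta/4$, $|X|\leq1$, $\int_0^1d\leq1$ and
\begin{equation}\label{dom}
R_X(s,t)\geq|R_Z(s,t)|-d(s)-d(t)\quad\mbox{for all}\ s,t\in T.
\end{equation}
Then $u$ is detected at level $c\sqrt\delta$ by some $(A,x_0)\in\mathcal A_N$, for some $N$.
\end{prop}

\begin{proof}
From $\delta\leq\frac12\|Z\|_\infty\leq\frac14\sqrt\delta$ we get $\delta\leq1/16$ and $|Z|\leq1/8$. Set $\sigma=10^{-3}$ and $\eta=\sigma\delta$. Choose $t_*\leq1/2$ and a unit vector $\hat e$ with $\int_0^{t_*}uZ=-\delta\hat e$. Choose a smooth $\tilde u:T\to[-1,1]$ with $\|\tilde u-u\|_1\leq\eta$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,t_*]$ and to $0$ on $[t_*+\eta,1]$. Then
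$$|R_{\chi Z}(s,t)|\leq|R_Z(s,t)|-\chi'(s)-\chi'(t).$$

The curves $X$, $\chi Z$ and their derivatives have compact ranges. So we can project them orthogonally onto finite-dimensional subspaces, the second of which contains $\hat e$, changing $R_X$ and $R_{\chi Z}$ by at most $1$. We denote the projected curves by $X$ and $Y=(Y_1,Y_\perp)$, where $Y_1=\chi\ip{Z}{\hat e}$. With $d_1=d-\chi'+1$, we have $\int_0^1d_1\leq3$ and
\begin{equation}\label{dom1}
R_X(s,t)\geq|R_Y(s,t)|-d_1(s)-d_1(t).
\end{equation}
Define the smooth function $b(t)=R_X(t,t)+4d_1(t)$. Using \eqref{dom1} with $s=t$, and $\int_0^1R_X(t,t)\,dt\leq|X(1)|^2\leq1$, we obtain
\begin{equation}\label{bb}
b(t)\geq\max\{2d_1(t),|R_X(t,t)|,|R_Y(t,t)|\}\geq2,\qquad\int_0^1b\leq13.
\end{equation}

Let $F(t)=-\int_0^t\tilde uY_1$. By construction, $|F|\leq1.1\,\delta$ on $T$ and $F\geq0.9\,\delta$ on $[t_*,1]$. Define
$$g=\big(\sigma(3\delta+2F)-\sigma^2|Y|^2\big)^{1/2},\qquad z=(\sigma Y_1,g,\sigma Y_\perp).$$
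Then $\sigma\delta/2\leq g^2\leq6\sigma\delta$, so $g$ is smooth. Also $|z|^2=\sigma(3\delta+2F)$, which is condition (ii) of Proposition \ref{realize} for the control $\tilde u$.

\begin{claim}\label{cl1}
The functions $P_1=-D_{\sigma X}$ and
$$P_2=-D_{\sigma X}-D_z+(\tilde u(s)-\tilde u(t))(z_1(s)-z_1(t))$$
are bounded above by $6\sigma(b(s)+b(t))$.
\end{claim}

Write $\Sigma=b(s)+b(t)$. By \eqref{DR}, \eqref{dom1} and \eqref{bb}, we have $-D_X\leq\Sigma$ and $-D_X-D_Y\leq\frac32\Sigma$. Next, $|(g^2)'(t)|\leq2\sigma|Y(t)|+\sigma^2|R_Y(t,t)|\leq2\sigma b(t)$. Therefore
$$|D_g|\leq(|g'(s)|+|g'(t)|)\max g\leq\frac{\max g}{\min g}\,\sigma\Sigma\leq4\sigma\Sigma.$$
The last term of $P_2$ is at most $\sigma/2$. Since $D_z=\sigma^2D_Y+D_g$, the claim follows.

\smallskip
All functions involved are smooth, so $P_1,P_2\leq M|s-t|^2$ for some $M$. Let $\zeta$ be the curve given by Proposition \ref{clock} for the function $6\sigma b$ and this $M$. Then $D_\zeta\geq\max\{P_1,P_2\}$ by Claim \ref{cl1}. The curve $\xi=(\sigma X,\zeta)$ satisfies
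$$|\xi(0)|^2\leq\sigma^2+546\sigma\leq1,\qquad\ip{\xi'}{\xi}\leq\tfrac12\sigma^2b-18\sigma b\leq0.$$
Thus Proposition \ref{realize} applies to $\tilde u,z,\xi$, and gives a pair $(A,x_0)$ with $\bar x_2=0$. On $[3/4,1]$ we have $Y=0$ and $g^2\geq4.8\,\sigma\delta$. Passing from $\tilde u$ to $u$ by \eqref{contr}, we find on this interval
$$x^u_2\geq g-|z(0)|-\eta\geq\big(\sqrt{4.8}-\sqrt3\big)\sqrt{\sigma\delta}-\sigma\delta\geq\tfrac13\sqrt{\sigma\delta}.$$
Since $\sigma$ is an absolute constant, this proves the proposition.
\end{proof}

We construct $X$ and $Z$ first on a grid with step $1/\nu$. For a sequence of vectors $(Y_i)$, write
$$\Delta_Y(i,j)=\nu\big(\ip{Y_{i+1}}{Y_{j+1}}-\ip{Y_i}{Y_j}\big).$$

\begin{prop}\label{discrete}
Let $\nu$ be a sufficiently large integer. Let $v:\ZZ\to[-1,1]$ be supported in $\{0,\dots,\nu\}$, with $\sum_iv_i^2\geq\nu/4$. Then there are Euclidean vectors $X_i,Z_i$ and numbers $d_i\geq0$, for $0\leq i\leq\nu+1$, such that:
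\begin{itemize}
\item[(a)] $\Delta_X(i,j)\geq|\Delta_Z(i,j)|-d_i-d_j$ for $0\leq i,j\leq\nu$;
\item[(b)] $|X_i|\leq1$, $|Z_i|^2\leq8\nu^{-3/4}$ and $\sum_{i=0}^\nu d_i\leq\nu$;
\item[(c)] $\big|\nu^{-1}\sum_iv_iZ_i\big|^2\geq c\log\nu/(\nu\log\log\nu)$.
\end{itemize}
\end{prop}

\begin{proof}
We normalize at the end. Let $Q=\lfloor\nu^{1/4}\rfloor$ and $K=\lceil\log\nu\rceil$. For $r,i\in\ZZ$ define
$$\Phi(r)=\sum_{|r|<k\leq4Q}\frac1k,\qquad Z_i=\nu^{-1/2}\big(\sqrt{\Phi(r)}\,v_{i+r}\big)_{|r|<4Q}.$$
Since $\sum_r\Phi(r)\leq8Q$, we have $|Z_i|^2\leq8\nu^{-3/4}$. Put $a(r)=\sum_iv_iv_{i+r}$ and $\Gamma=\nu^{-2}\sum_r\Phi(r)a(r)^2$. We have $a(0)\geq\nu/4$, $\Phi(0)\geq\frac14\log\nu$, and $\Phi(r)\geq\frac12$ for $|r|\leq2Q$. Hence
\begin{equation}\label{Gamma}
\Big|\frac1\nu\sum_iv_iZ_i\Big|^2=\frac\Gamma\nu,\qquad\Gamma\geq\frac{\log\nu}{64},\qquad\sum_{|r|\leq2Q}a(r)^2\leq2\Gamma\nu^2.
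\end{equation}
Summation by parts shows that $\Delta_Z$ is a truncated Hilbert transform along each diagonal:
\begin{equation}\label{hilbert}
\Delta_Z(i,j)=\sum_{k=1}^{4Q}\frac{v_{i+k}v_{j+k}-v_{i+1-k}v_{j+1-k}}{k}.
\end{equation}
In particular, $|\Delta_Z|\leq2\Phi(0)\leq K$ for large $\nu$. Using only this bound would cancel the logarithm in \eqref{Gamma}. We shall see that $|\Delta_Z|$ is much smaller on average, and we shall use $X$ to absorb the excess.

Set $M=\lceil\Gamma K^3\rceil$ and $\mu=18+2\log M$. Let $\ell$ range over $1,2,4,8,\dots$, and let $H_\ell(i,j)$ be the part of the sum \eqref{hilbert} with $M\ell<k\leq Q$. At most $K$ of the functions $H_\ell$ are nonzero. Let $\mathcal B$ be the set of those $i\in\ZZ$ for which
$$\sum_{j\in\ZZ}H_\ell(i,j)^2>\frac{\nu}{K\ell}\quad\mbox{for some}\ \ell.$$

\begin{claim}\label{cl2}
The set $\mathcal B$ has at most $4\nu/K$ elements.
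\end{claim}

We can write $H_\ell(i,j)=\sum_r\kappa(r)v_{i+r}v_{j+r}$, where $\kappa$ is supported in $[-Q,Q]$ and $\sum_r\kappa(r)^2\leq2/(M\ell)$. By \eqref{Gamma},
$$\sum_{i,j\in\ZZ}H_\ell(i,j)^2=\sum_{r,r'}\kappa(r)\kappa(r')a(r-r')^2\leq\frac{2}{M\ell}\,2\Gamma\nu^2\leq\frac{4\nu^2}{K^3\ell}.$$
So each $\ell$ contributes at most $4\nu/K^2$ elements to $\mathcal B$, and the claim follows.

\smallskip
Let $S(i,j)=|\Delta_Z(i,j)|$ if neither $i$ nor $j$ belongs to $\mathcal B$, and let $S(i,j)=0$ otherwise.

\begin{claim}\label{cl3}
For all $i,j\in\ZZ$ and all $\ell$,
$$\sum_{r=1}^\ell S(i-r,j-r)\leq\mu\ell+\sum_{1\leq r\leq\ell,\ i-r\notin\mathcal B}H_\ell(i-r,j-r)^2.$$
\end{claim}

Let $\ell'=\min\{\ell,Q\}$ and split \eqref{hilbert} into four parts. The terms with $Q<k\leq4Q$ contribute at most $3$ in absolute value. Those with $\ell'<k\leq\min\{M\ell,Q\}$ contribute at most $2\log M$. Those with $M\ell<k\leq Q$ contribute $|H_\ell|\leq1+H_\ell^2$.

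It remains to consider the terms with $k\leq\ell'$, evaluated at $(i-r,j-r)$ for $1\leq r\leq\ell$. They form a convolution which involves at most $3\ell$ of the numbers $v_{i+s}v_{j+s}\in[-1,1]$. Its Fourier multiplier has modulus
$$2\left|\sum_{k=1}^{\ell'}\frac{\sin((k-\frac12)\alpha)}k\right|\leq8.$$
Indeed, for $0<\alpha\leq\pi$ the terms with $k\leq2/\alpha$ contribute at most $2$ to the sum. The others contribute at most $\pi/2$ by Abel summation, because the partial sums of $\sin((k-\frac12)\alpha)$ lie in $[0,\pi/\alpha]$. By Plancherel's theorem and the Cauchy--Schwarz inequality, the absolute values of this last part sum to at most $\sqrt\ell\cdot8\sqrt{3\ell}\leq14\ell$. Since $S(i-r,j-r)=0$ when $i-r\in\mathcal B$, the claim follows.

\smallskip
Now define
$$W(i,j)=\max_{k\geq0}\sum_{r=1}^k\big(S(i-r,j-r)-2\mu\big).$$
The maximum exists because $S$ has finite support. The function $W$ is symmetric and nonnegative, and
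\begin{equation}\label{lindley}
W(i+1,j+1)-W(i,j)\geq S(i,j)-2\mu.
\end{equation}
If the maximum is attained at $k\geq1$, we apply Claim \ref{cl3} with $k\leq\ell<2k$. In all cases we obtain
$$W(i,j)\leq\sum_\ell\ \sum_{1\leq r\leq\ell,\ i-r\notin\mathcal B}H_\ell(i-r,j-r)^2.$$
By the definition of $\mathcal B$, each nonzero $H_\ell$ contributes at most $\nu/K$ to $\sum_jW(i,j)$. Thus $\sum_jW(i,j)\leq\nu$ for every $i$.

It follows that the symmetric matrix $I+\nu^{-1}W$, indexed by $\{0,\dots,\nu+1\}$, is diagonally dominant, with diagonal entries in $[1,2]$. So it is the Gram matrix of vectors $X_i$ with $|X_i|^2\leq2$. Put $d_i=\mu+K1_{\mathcal B}(i)$. Then (a) follows from \eqref{lindley} and $|\Delta_Z|\leq K$. By Claim \ref{cl2}, $\sum_{i=0}^\nu d_i\leq(\nu+1)\mu+4\nu\leq2\mu\nu$.

Finally, divide $X_i$ and $Z_i$ by $\sqrt{2\mu}$, and $d_i$ by $2\mu$. This preserves (a) and gives (b). By \eqref{Gamma} we have $K\leq C\Gamma$, and so $\mu\leq C\log\Gamma$ for large $\nu$. The left-hand side of (c) is now
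$$\frac{\Gamma}{2\mu\nu}\geq\frac{c\,\Gamma}{\nu\log\Gamma}\geq\frac{c\log\nu}{\nu\log\log\nu},$$
since $\Gamma\geq\frac1{64}\log\nu$ and $x/\log x$ is increasing for $x\geq e$.
\end{proof}

\begin{theorem}\label{thlog}
For all sufficiently large $n$ and every $u\in\mathcal U_n$, there are $N$ and a pair $(A,x_0)\in\mathcal A_N$ which detects $u$ at level
$$c\left(\frac{\log n}{n\log\log n}\right)^{1/4}.$$
\end{theorem}

\begin{proof}
Let $\nu=20n$. Fix a smooth $\varphi\geq0$ with support in $(-1,1)$ and $\sum_{i\in\ZZ}\varphi(\cdot-i)=1$. Then $\int\varphi=1$. Put
$$v_i=\nu\int_0^1\int_0^{1/2}u(t)\varphi(\nu t+\theta-i)\,dt\,d\theta.$$
This sequence takes values in $[-1,1]$ and is supported in $\{0,\dots,\nu\}$. We have $|v_i|=1$ whenever the interval $((i-2)/\nu,(i+1)/\nu)$ lies in $[0,1/2]$ and contains no switch of $u$. There are at least $\nu/2-2-3n\geq\nu/4$ such indices. Let $X_i,Z_i,d_i$ be given by Proposition \ref{discrete}.

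To vectors $Y_0,\dots,Y_{\nu+1}$ in a Euclidean space $E$ we associate the smooth curve $Y:T\to L^2((0,1),E)$ defined by
$$Y(t)(\theta)=\sum_i\varphi(\nu t+\theta-i)Y_i.$$
Then $|Y(t)|\leq\max_i|Y_i|$. On the integrand defining $\ip{Y(s)}{Y(t)}$, the operator $\partial_s+\partial_t$ acts as $\nu\partial_\theta$. Therefore
$$R_Y(s,t)=\sum_{i,j=0}^\nu\varphi(\nu s-i)\varphi(\nu t-j)\Delta_Y(i,j).$$
Define $X$ and $Z$ in this way, and let $d(t)=\sum_{i=0}^\nu\varphi(\nu t-i)d_i$. Property (a) gives \eqref{dom}, and (b) gives $|X|\leq1$ and $\int_0^1d\leq1$.

The mean over $\theta$ of $\int_0^{1/2}uZ\,dt$ equals $\nu^{-1}\sum_iv_iZ_i$. So, by (c), the number $\delta$ in Proposition \ref{reduce} satisfies
$$\delta^2\geq\frac{c\log\nu}{\nu\log\log\nu}.$$
In particular, $|Z|^2\leq8\nu^{-3/4}\leq\delta/4$ for large $n$. Proposition \ref{reduce} now yields the theorem.
\end{proof}

Theorems \ref{thupper} and \ref{thlog} prove \eqref{main}. They also give the cost of a limit on the number of switches in a minimax problem.

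\begin{corollary}
Let $\mathcal F$ consist of all pairs $(A,x_0)\in\mathcal A_N$, $N\geq2$, for which $\bar x_2=0$ in \eqref{model}. Let
$$J(u)=\sup_{(A,x_0)\in\mathcal F}\int_0^1|x^u_2(t)|\,dt.$$
Then the minimum of $J$ over relaxed controls is $0$. For large $n$, the number $\inf_{\mathcal U_n}J$ satisfies both bounds in \eqref{main}.
\end{corollary}

\begin{proof}
We have $J\geq0$ and $J(0)=0$. The upper bound follows from Theorem \ref{thupper}. A pair which detects $u$ at level $\varepsilon$ belongs to $\mathcal F$ and gives $J(u)\geq\varepsilon/4$. So the lower bound follows from Theorem \ref{thlog}.
\end{proof}

\begin{remark}
The two bounds in \eqref{main} differ by a factor of order $(\log\log n)^{1/4}$, which we have not been able to remove. We have also not determined the optimal exponent in a given dimension. For $N=2k+2\geq8$, Theorems \ref{thupper} and \ref{thfixed} place it between $\frac14$ and $\frac14+\frac1{2k}$.
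\end{remark}

\end{document}
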